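# The Behrens–Fisher problem for factor models in high dimensions: oracle power with the largest possible number of factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hyodo, Nishiyama and Pavlenko derived a chi-square mixture limit and the asymptotic power of a two-sample mean test, for a fixed number of pervasive factors and a dimension proportional to the sample sizes. We strengthen both conclusions using a differently weighted statistic. The new test has asymptotically exact size for arbitrary covariance matrices, dimensions and sample size ratios, under a fourth moment condition. In a factor model it attains the asymptotic maximin power of an oracle that observes the latent factors, whatever the loadings. For well-conditioned noise, the number of factors need only be of smaller order than the dimension and the smaller sample size $n_0$. The best earlier guarantee known to us allows $o(\sqrt{n_0})$ factors and Gaussian data. We also prove that the range $o(n_0)$ cannot be enlarged by any test.

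*Key words:* High-dimensional data, Latent factor model, Maximin power, Negative ridge, Two-sample test.

*2020 Mathematics Subject Classification.* 62H15, 62H25, 62F05.

## 1. Introduction

For $g\in\{1,2\}$, suppose that $\mathbf x_{g1},\dots,\mathbf x_{gn_g}$ is an iid sample from a $p$-variate population with mean $\boldsymbol\mu_g$ and positive definite covariance matrix $\boldsymbol\Sigma_g$. The two samples are independent. We wish to test

$$\mathcal H:\boldsymbol\mu_1=\boldsymbol\mu_2,\qquad \mathcal A:\boldsymbol\mu_1\ne\boldsymbol\mu_2, \tag{1.1}$$

without assuming normality, equal covariances or a relation between $p$ and the sample sizes. Write $\boldsymbol\delta=\boldsymbol\mu_1-\boldsymbol\mu_2$ and $n_0=\min\{n_1,n_2\}$.

The $L_2$-norm tests of Bai and Saranadasa (1996) and Chen and Qin (2010) use a normal approximation that fails when a few eigenvalues dominate. This happens in the factor model

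$$\mathbf x_{gi}=\boldsymbol\mu_g+\mathbf B_g\mathbf z_{gi}+\boldsymbol\Psi_g^{1/2}\boldsymbol\epsilon_{gi},\qquad \boldsymbol\Sigma_g=\mathbf B_g\mathbf B_g^\top+\boldsymbol\Psi_g, \tag{1.2}$$

where $\mathbf B_g$ is a $p\times d_g$ loading matrix. Put $d=d_1+d_2$.

Ma et al. (2015) treated (1.2) with equal covariances, and Hyodo et al. (2023) removed that restriction. Theorem 3 of the latter paper gives a chi-square mixture limit for a data-driven statistic $T_{FA}$. It assumes fixed $d$, diagonal $\boldsymbol\Psi_g$, $n_1\asymp n_2\asymp p$ and positive definite limits of $\mathbf B_g^\top\mathbf B_g/p$. Wang and Xu (2022) calibrated the Chen–Qin statistic for arbitrary covariances. These tests allow for the factor variation in the critical value but leave it in the statistic. As a result, by Theorem 5 of Hyodo et al. (2023), the power of $T_{FA}$ tends to its level whenever $\|\boldsymbol\delta\|\to0$.

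A second line of work removes the factor variation. Aoshima and Yata (2018) do so for a fixed number of separated spikes, under a condition that means $p=o(n_0)$ for pervasive factors. Wang and Xu (2018) project out estimated principal components and identify the role of $p/n_0^2$.

The closest result is due to Wang (2026). He shows that nonnegative weight matrices can lose power, and that negative weights recover the maximin power for known covariances. His Theorem 3 and Corollary 2 assume Gaussian samples, $n_0=o(p)$, a noise spectrum bounded above and below, shifts orthogonal to the principal subspace, and $d=o(\sqrt{n_0})$. His Theorem 4 concerns paired differences with sub-Gaussian noise of varying scale and allows $d=o(\sqrt{n_0/\log n_0})$.

We determine how many unknown factors can be removed without asymptotic loss of power.

* The proposed statistic has a chi-square mixture null approximation, and the test has asymptotically exact size, with no condition on the covariance matrices, on $p/n_0$ or on $n_1/n_2$ (Theorem 3).
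* For well-conditioned noise, the test attains the oracle power whenever $d=o(\min\{n_0,p\})$. Four moments suffice and the loadings are unrestricted. The power bound covers shifts in every direction and extends to noise with unbounded condition number (Theorem 4).
* With unknown loadings, no test can do better than the oracle would with sample sizes $n_g-d_g$. Hence $d=o(n_0)$ is necessary (Theorem 5 and Corollary 1).

Section 2 presents the procedure and the results, Section 3 evaluates the formulas in two examples, and Section 4 concludes. The Appendix contains the proofs.

### 1.1. Notational convention

We write $[\![k]\!]=\{1,\dots,k\}$. The eigenvalues of a symmetric matrix $\mathbf M$ are $\lambda_1(\mathbf M)\ge\lambda_2(\mathbf M)\ge\cdots$. Its operator and Frobenius norms are $\|\mathbf M\|$ and $\|\mathbf M\|_F$, and $\|\mathbf M\|_4=\{\mathrm{tr}(\mathbf M^4)\}^{1/4}$. The positive semidefinite order is $\preceq$, and $\rightsquigarrow$ is convergence in distribution. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The variables $\chi^2_\ell(1)$ are independent chi-square variables with one degree of freedom. The letter $C$ denotes constants that do not vary along the sequence of models.

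## 2. Methodology and main results

We first analyze a statistic with a known weight matrix. We then show that a small training sample yields a weight that performs as well as the oracle choice.

### 2.1. Asymptotic set up and some preliminary studies

Choose integers $1\le k<m$ and $N\ge2$ with $2m+N\le n_0$. The first $2m$ observations of each sample are used for training. From the rest of sample $g$ we form $N$ disjoint blocks of size $q_g=\lfloor(n_g-2m)/N\rfloor$. With $\tilde n_g=Nq_g$, define

$$\mathbf B=(\tilde n_1^{-1/2}\mathbf B_1,\ \tilde n_2^{-1/2}\mathbf B_2),\qquad \boldsymbol\Psi=\frac{\boldsymbol\Psi_1}{\tilde n_1}+\frac{\boldsymbol\Psi_2}{\tilde n_2},\qquad \boldsymbol\Omega=\frac{\boldsymbol\Sigma_1}{\tilde n_1}+\frac{\boldsymbol\Sigma_2}{\tilde n_2}.$$

Under (1.2), $\boldsymbol\Omega=\mathbf B\mathbf B^\top+\boldsymbol\Psi$. Put $\psi=\|\boldsymbol\Psi\|$ and $\sigma=\|\boldsymbol\Psi\|_F$. Zero loadings are allowed, so we may take $d\ge1$.

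Limits are taken along arbitrary sequences of models with $n_0\to\infty$, so the conclusions are uniform over the stated classes. Fix $\kappa\ge3$ and consider the following conditions.

**(C1)** $\mathrm E\{\mathbf a^\top(\mathbf x_{g1}-\boldsymbol\mu_g)\}^4\le\kappa(\mathbf a^\top\boldsymbol\Sigma_g\mathbf a)^2$ for all $\mathbf a\in\mathbb R^p$ and $g\in[\![2]\!]$.

**(C2)** Model (1.2) holds with positive definite, not necessarily diagonal, $\boldsymbol\Psi_g$. The entries of the $\mathbf z_{gi}$ and $\boldsymbol\epsilon_{gi}$ are independent, with mean zero, variance one and fourth moments at most $\kappa$.

**(C3)** $d=o(k)$, $k=o(m)$, $k\psi^2=o(\sigma^2)$, $m+N=o(n_0)$ and $N\to\infty$.

Condition (C2) implies (C1) by Lemma A1. By Minkowski's inequality, (C1) also holds, with a larger $\kappa$, if the factor and noise vectors are merely uncorrelated with each other, as in Hyodo et al. (2023). Under (C3), $\tilde n_g/n_g\to1$, so

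$$\sigma=\{1+o(1)\}\,\sigma_0,\qquad \sigma_0=\|\boldsymbol\Psi_1/n_1+\boldsymbol\Psi_2/n_2\|_F. \tag{2.1}$$

To interpret (C3), suppose that the $\boldsymbol\Psi_g$ have bounded condition numbers, so that $\sigma^2/\psi^2\asymp p$. Given an upper bound $\bar d\ge d$, set $h=\min\{n_0,p\}$ and

$$\eta=(\bar d/h)^{1/3},\qquad k=\lceil\eta^2h\rceil,\qquad m=\lceil\eta n_0\rceil,\qquad N=\lfloor\sqrt{n_0}\rfloor. \tag{2.2}$$

Then (C3) holds as soon as $\bar d=o(h)$.

Let the $p\times d$ matrix $\mathbf U$ contain orthonormal eigenvectors for the $d$ largest eigenvalues of $\boldsymbol\Omega$, with ties broken arbitrarily. Write

$$\boldsymbol\Omega=\mathbf U\boldsymbol\Lambda\mathbf U^\top+\boldsymbol\Gamma,\qquad \mathbf P=\mathbf I-\mathbf U\mathbf U^\top,\qquad\boldsymbol\Gamma=\mathbf P\boldsymbol\Omega\mathbf P.$$

**Lemma 1.** *Under (1.2) with $d<p$, we have $\|\boldsymbol\Gamma\|\le\psi$ and $\sigma^2-d\psi^2\le\|\boldsymbol\Gamma\|_F^2\le\sigma^2$.*

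*Proof.* Weyl's inequalities give $\lambda_{j+d}(\boldsymbol\Psi)\le\lambda_{j+d}(\boldsymbol\Omega)\le\lambda_j(\boldsymbol\Psi)$ for $j\in[\![p-d]\!]$. □

### 2.2. Asymptotic distribution theory for the oracle procedure

Let $\mathbf y_i$ be the mean of block $i$ in the first sample minus the mean of block $i$ in the second. The $\mathbf y_i$ are iid with mean $\boldsymbol\delta$ and covariance $N\boldsymbol\Omega$. For a symmetric $\mathbf W\neq\mathbf 0$ and $\mathbf s\in\{-1,1\}^N$, put

$$T_{\mathbf s}(\mathbf W)=\frac1{N(N-1)}\sum_{i\ne j}s_is_j\,\mathbf y_i^\top\mathbf W\mathbf y_j,\qquad T(\mathbf W)=T_{\mathbf 1}(\mathbf W).$$

The sign-change test is

$$\phi_\alpha(\mathbf W)=\mathbb 1\Big[2^{-N}\#\{\mathbf s:T_{\mathbf s}(\mathbf W)\ge T(\mathbf W)\}\le\alpha\Big]. \tag{2.3}$$

Its behavior is described by

$$\mathbf W_\Omega=\boldsymbol\Omega^{1/2}\mathbf W\boldsymbol\Omega^{1/2},\quad \omega=\sqrt2\,\|\mathbf W_\Omega\|_F,\quad\theta=\boldsymbol\delta^\top\mathbf W\boldsymbol\delta,\quad\zeta=\|\boldsymbol\Omega^{1/2}\mathbf W\boldsymbol\delta\|.$$

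**Theorem 1.** *Assume (C1) and $N\to\infty$. Let $\mathbf W$ be any sequence of nonrandom, nonzero symmetric matrices.*

*(i) Under $\mathcal H$, the Kolmogorov distance between the laws of $T(\mathbf W)$ and $\sum_{\ell=1}^p\lambda_\ell(\mathbf W_\Omega)\{\chi_\ell^2(1)-1\}$ tends to zero, and $\mathrm E\phi_\alpha(\mathbf W)\to\alpha$.*

*(ii) If $\|\mathbf W_\Omega\|=o(\omega)$, $\theta\ge0$ and $\zeta=o(\omega+\theta)$, then $\mathrm E\phi_\alpha(\mathbf W)=\Phi(\theta/\omega-z_\alpha)+o(1)$.*

*(iii) If $\theta/\omega\to\infty$ and $\zeta=o(\theta)$, then $\mathrm E\phi_\alpha(\mathbf W)\to1$.*

*Proof.* See Appendix B. □

Theorem 1 adapts the randomization approach of Wang and Xu (2019, 2022) to indefinite weights. An oracle may take $\mathbf W=\mathbf P$, for which $\mathbf W_\Omega=\boldsymbol\Gamma$ and $\zeta^2\le\psi\theta$. Under (C2)–(C3), its power is

$$\Phi\Big(\frac{\|\mathbf P\boldsymbol\delta\|^2}{\sqrt2\,\sigma}-z_\alpha\Big)+o(1).$$

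### 2.3. Data-driven test procedure

Our conditions do not allow consistent estimation of $d$ or $\mathbf U$ in general, and the procedure estimates neither. Let $\mathbf V$ be the $m\times p$ matrix with rows $\mathbf v_i^\top$, where

$$\mathbf v_i=\sum_{g=1}^2\frac{\mathbf x_{g,2i}-\mathbf x_{g,2i-1}}{\sqrt{2\tilde n_g}},\qquad i\in[\![m]\!].$$

These vectors are iid with mean zero and covariance $\boldsymbol\Omega$, and are independent of the $\mathbf y_i$. Define

$$\mathbf G=\frac{\mathbf V\mathbf V^\top}m,\qquad\hat\tau=\lambda_m(\mathbf G),\qquad r=\Big[\frac1k\sum_{j=k+1}^m\{\lambda_j(\mathbf G)-\hat\tau\}^2\Big]^{1/2}, \tag{2.4}$$

$$\widehat{\mathbf W}=\mathbf I_p-\frac1m\mathbf V^\top\{\mathbf G+(r-\hat\tau)\mathbf I_m\}^{-1}\mathbf V. \tag{2.5}$$

The inverse exists when $r>0$. If $r=0$, or if (2.5) is the zero matrix, use $\widehat{\mathbf W}=\mathbf I_p$ instead.

The matrix (2.5) is a rescaled ridge weight, as in Chen et al. (2011), except that its ridge parameter $r-\hat\tau$ may be negative. Subtracting a noise level from sample eigenvalues is the noise-reduction idea used by Aoshima and Yata (2018) and Wang (2026). Negative ridge parameters in regression were studied by Kobak et al. (2020).

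What matters here is the size of $r$. It is much larger than the downward fluctuations of the noise spectrum, yet small enough that $d$ factors of residual size $r$ are negligible. This leads to our central estimate.

**Theorem 2.** *Under (C2)–(C3), for arbitrary loading matrices,*

$$\frac{\|\boldsymbol\Omega^{1/2}(\widehat{\mathbf W}-\mathbf P)\boldsymbol\Omega^{1/2}\|_F}{\sigma}=O_{\mathbb P}\Big(\sqrt{\frac dk}+\sqrt{\frac km}+\frac{\sqrt k\,\psi}\sigma\Big)=o_{\mathbb P}(1).$$

*Proof.* See Appendix C. □

**Theorem 3.** *Suppose that $\mathcal H$ and (C1) hold and $N\to\infty$.*

*(i) Given the training sample, the Kolmogorov distance between the laws of $T(\widehat{\mathbf W})$ and $\sum_{\ell=1}^p\lambda_\ell(\widehat{\mathbf W}_\Omega)\{\chi^2_\ell(1)-1\}$ tends to zero, uniformly in that sample. Moreover, $\mathrm E\phi_\alpha(\widehat{\mathbf W})\to\alpha$.*

*(ii) If both populations are symmetric about their means, then $\mathrm E\phi_\alpha(\widehat{\mathbf W})\le\alpha$ in every finite sample.*

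*(iii) Under (C2)–(C3), $T(\widehat{\mathbf W})/(\sqrt2\sigma)\rightsquigarrow\mathcal N(0,1)$.*

*Proof.* See Appendix D. □

The test is carried out in four steps.

1. Choose $k,m,N$, for example by (2.2), and form the $\mathbf v_i$ and $\mathbf y_i$.
2. Compute $\hat\tau$ and $r$ from (2.4).
3. Compute the numbers $\mathbf y_i^\top\widehat{\mathbf W}\mathbf y_j$. This requires only an $m\times m$ inverse.
4. Reject $\mathcal H$ when $\phi_\alpha(\widehat{\mathbf W})=1$.

The proportion in (2.3) may be approximated by a diverging number of random sign vectors without changing the asymptotic results.

### 2.4. Aspects of power

For $t>0$, put

$$\Delta_t=\boldsymbol\delta^\top(\mathbf I+\mathbf B\mathbf B^\top/t)^{-1}\boldsymbol\delta.$$

This is at least $\Delta_0$, the squared distance from $\boldsymbol\delta$ to the column space of $(\mathbf B_1,\mathbf B_2)$.

**Theorem 4.** *Assume (C2)–(C3), and let $\psi\le t=o(\sigma/\sqrt k)$. For arbitrary loading matrices and mean vectors,*

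$$\mathrm E\phi_\alpha(\widehat{\mathbf W})\ge\Phi\Big(\frac{\Delta_t}{\sqrt2\,\sigma_0}-z_\alpha\Big)-o(1). \tag{2.6}$$

*If $\mathbf B^\top\boldsymbol\delta=\mathbf 0$, the power equals $\Phi\{\|\boldsymbol\delta\|^2/(\sqrt2\sigma_0)-z_\alpha\}+o(1)$.*

*Proof.* See Appendix E. □

The choice $t=\psi$ is always allowed. If $\boldsymbol\Psi=\psi\mathbf I$, it turns the noncentrality in (2.6) into $\{1+o(1)\}\boldsymbol\delta^\top\boldsymbol\Omega^{-1}\boldsymbol\delta/\sqrt{2p}$. This is the noncentrality of the chi-square test with known covariances, and it is reached in every direction.

**Remark 1.** Consider the regime of Hyodo et al. (2023), with noise variances bounded above and below. Our test is consistent once $\sqrt p\,\Delta_0\to\infty$, whereas $T_{FA}$ has trivial power when $\|\boldsymbol\delta\|\to0$. Outside the loading space, the detectable squared distance thus improves by a factor $\sqrt p$.

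Inside that space, (2.6) gives consistency when $\|\boldsymbol\delta\|^2/\sqrt k\to\infty$, where $k$ may diverge arbitrarily slowly. To remove this factor $\sqrt k$, fix a small $\varepsilon>0$ and reject when either $\phi_{\alpha-\varepsilon}(\widehat{\mathbf W})$ or $\phi_\varepsilon(\mathbf I)$ rejects. By Theorem 1(iii), the second test is consistent in this regime whenever $\|\boldsymbol\delta\|\to\infty$.

We next bound the power of all tests.

**Theorem 5.** *Let (C2) hold with Gaussian entries and known $\boldsymbol\Psi_1,\boldsymbol\Psi_2$. Consider either of the following experiments.*

*(i) The loadings are given and known, and the $\mathbf z_{gi}$ are observed along with the data. Put $\nu_g=n_g$.*

*(ii) The loadings range over all $p\times d_g$ matrices, under both hypotheses. Put $\nu_g=n_g-d_g$ and assume $\nu_g\to\infty$.*

*Let $\boldsymbol\Psi_*=\boldsymbol\Psi_1/\nu_1+\boldsymbol\Psi_2/\nu_2$ and $\sigma_*=\|\boldsymbol\Psi_*\|_F$, and assume $d\|\boldsymbol\Psi_*\|^2=o(\sigma_*^2)$. For every fixed $c>0$, any tests with $\sup_{\mathcal H}\mathrm E\phi\le\alpha+o(1)$ satisfy*

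$$\inf_{\Delta_0\ge\sqrt2c\sigma_*}\mathrm E\phi\le\Phi(c-z_\alpha)+o(1).$$

*Proof.* See Appendix F. □

Part (i) is the classical Gaussian detection bound; see Ingster and Suslina (2003), and Wang (2026) for a two-sample version. It shows that the constant in (2.6) is optimal even for an oracle that observes the factors. Part (ii) shows that, in the worst case, each unknown factor costs at least one observation.

**Corollary 1.** *Let the eigenvalues of $\boldsymbol\Psi_1,\boldsymbol\Psi_2$ lie in a fixed compact subset of $(0,\infty)$, let $1\le\bar d=o(p)$, and fix $c>0$. Over all models (C2) with $d\le\bar d$, tests satisfying*

$$\sup_{\mathcal H}\mathrm E\phi\le\alpha+o(1),\qquad\inf_{\Delta_0\ge\sqrt2c\sigma_0}\mathrm E\phi\ge\Phi(c-z_\alpha)-o(1)$$

*exist if and only if $\bar d=o(n_0)$.*

*Proof.* See Appendix G. □

## 3. Numerical illustration

The values computed here come from the limiting formulas and are not simulation results.

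In design M1 of Hyodo et al. (2023), $\boldsymbol\Psi_1=\mathbf I$ and $\boldsymbol\Psi_2=0.5\mathbf I$. For $(p,n_1,n_2)=(500,160,200)$ and $\|\boldsymbol\delta\|=1.6$, they report powers below 8% for $T_{FA}$ at level 5%. Their random loading space has dimension at most five, so $\Delta_0\approx2.5$, while $\sqrt2\sigma_0\approx0.277$. The noncentrality in (2.6) is therefore about 9. Sample splitting and estimation will reduce it at these sample sizes.

To illustrate Theorem 5(ii), let $d_g/n_g\to\gamma$ in both groups, with $\Delta_0\ge2\sqrt2\sigma_0$ and $\alpha=0.05$. The limiting maximin power is at most $\Phi\{2(1-\gamma)-z_\alpha\}$. Our test attains this bound at $\gamma=0$ when $n_1\asymp n_2$.

| $\gamma$ | 0 | 0.10 | 0.25 | 0.50 |
|---|---|---|---|---|
| Upper bound | 0.64 | 0.56 | 0.44 | 0.26 |

## 4. Concluding remarks

The proposed test is asymptotically valid for arbitrary covariance matrices and has oracle power under a factor model. No condition is placed on the strength, separation or alignment of the loadings, and the permitted order of the number of factors is optimal.

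The power theory requires more than the size theory. It uses independent components and a noise effective rank $\sigma^2/\psi^2$ of larger order than $d$, and the tuning uses an upper bound on $d$. We have not determined whether the bound in Theorem 5(ii) is attainable when $d_g/n_g$ has a positive limit.

## Appendix: Proof of main results

### A. Technical lemmas

Call a centered random vector $\mathbf e$ *regular* if $\mathrm E(\mathbf a^\top\mathbf e)^4\le\kappa\{\mathrm E(\mathbf a^\top\mathbf e)^2\}^2$ for every $\mathbf a$. Call it *standard* if its entries are independent, with variance one and fourth moments at most $\kappa$.

**Lemma A1.** *(a) Regularity is preserved by linear maps and independent sums. In particular, standard vectors and centered Gaussian vectors are regular.*

*(b) For independent regular $\mathbf e,\tilde{\mathbf e}$, we have $\mathrm E\|\mathbf e\|^4\le\kappa(\mathrm E\|\mathbf e\|^2)^2$ and $\mathrm E(\mathbf e^\top\tilde{\mathbf e})^4\le\kappa^2\{\mathrm E(\mathbf e^\top\tilde{\mathbf e})^2\}^2$.*

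*(c) For standard $\boldsymbol\xi$ and symmetric $\mathbf Q$, $\mathrm{var}(\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi)\le\kappa\|\mathbf Q\|_F^2$.*

*Proof.* For (a), use $\kappa\ge3$ and the identity $\mathrm E(X+Y)^4=\mathrm EX^4+6\mathrm EX^2\mathrm EY^2+\mathrm EY^4$ for independent centered $X,Y$. The first bound in (b) is Minkowski's inequality for $\sum_je_j^2$. For the second, condition on $\tilde{\mathbf e}$ and then apply the first to $\mathrm{cov}(\mathbf e)^{1/2}\tilde{\mathbf e}$. The variance in (c) equals $\sum_j(\mathrm E\xi_j^4-1)Q_{jj}^2+2\sum_{i\ne j}Q_{ij}^2$. □

**Lemma A2.** *For standard $\boldsymbol\xi$ and $\mathbf Q\succeq\mathbf 0$,*

$$\mathrm E\exp(-\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi)\le2\exp\{-\mathrm{tr}(\mathbf Q)+C\|\mathbf Q\|_F^2\},$$

*where $C$ depends only on $\kappa$.*

*Proof.* First suppose $\|\mathbf Q\|\le(128\kappa)^{-1}$. Let $\varphi_j$ be the characteristic function of $\xi_j$, and let $\xi_j'$ be an independent copy of $\xi_j$. Then

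$$|\varphi_j(x)|^2=\mathrm E\cos\{x(\xi_j-\xi_j')\}\le1-x^2+\kappa x^4.$$

Together with $|\varphi_j|\le1$, this gives $|\varphi_j(x)|\le\exp\{-x^2/2+\kappa\min(x^4,x^2)\}$ for all $x$.

Take an independent $\mathbf u\sim\mathcal N(\mathbf 0,2\mathbf Q)$ and put $R=\{\sum_j\min(u_j^4,u_j^2)\}^{1/2}$. By the Cauchy–Schwarz inequality,

$$\mathrm Ee^{-\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi}=\mathrm E\prod_j\varphi_j(u_j)\le(\mathrm Ee^{-\|\mathbf u\|^2})^{1/2}(\mathrm Ee^{2\kappa R^2})^{1/2}.$$

For the first factor,

$$\mathrm Ee^{-\|\mathbf u\|^2}=\det(\mathbf I+4\mathbf Q)^{-1/2}\le\exp\{-2\mathrm{tr}(\mathbf Q)+4\|\mathbf Q\|_F^2\}.$$

For the second, note that $x\mapsto\min(x^2,|x|)$ is 2-Lipschitz. Hence $R$ is a Lipschitz function of a standard Gaussian vector, with squared constant at most $8\|\mathbf Q\|\le(16\kappa)^{-1}$. Gaussian concentration gives $\mathbb P(|R-\mathrm ER|>x)\le2e^{-8\kappa x^2}$, and integration gives $\mathrm Ee^{4\kappa(R-\mathrm ER)^2}\le3$. Since $(\mathrm ER)^2\le\sum_j\mathrm Eu_j^4\le12\|\mathbf Q\|_F^2$, we obtain $\mathrm Ee^{2\kappa R^2}\le3e^{48\kappa\|\mathbf Q\|_F^2}$. This proves the claim when $\|\mathbf Q\|\le(128\kappa)^{-1}$.

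For general $\mathbf Q$, replace its eigenvalues above $(128\kappa)^{-1}$ by zero. This decreases the quadratic form and lowers the trace by at most $128\kappa\|\mathbf Q\|_F^2$. □

The next lemma uses the Gaussian smoothing argument of Oliveira (2016).

**Lemma A3.** *Let $\mathbf X\succeq\mathbf 0$ be a random $\ell\times\ell$ matrix, and let $a,v>0$. Suppose that $\mathrm E\{\mathrm{tr}(\mathbf X)/\ell-a\}^2\le\ell v$ and*

$$\mathrm Ee^{-\mathbf b^\top\mathbf X\mathbf b}\le2\exp(-a\|\mathbf b\|^2+v\|\mathbf b\|^4)\quad\text{for all }\mathbf b\in\mathbb R^\ell.$$

*Then $\lambda_\ell(\mathbf X)\ge a-O_{\mathbb P}(\sqrt{\ell v})$.*

*Proof.* Put $t=\sqrt{\ell/v}$ and

$$f(\mathbf b)=t(a\|\mathbf b\|^2-\mathbf b^\top\mathbf X\mathbf b)-t^2v\|\mathbf b\|^4.$$

Let $\pi_{\mathbf u}=\mathcal N(\mathbf u,\mathbf I/\ell)$ and $Z=\int e^f\,d\pi_{\mathbf 0}$. By assumption, $\mathrm EZ\le2$.

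For a unit vector $\mathbf u$, the Kullback–Leibler divergence of $\pi_{\mathbf u}$ from $\pi_{\mathbf 0}$ is $\ell/2$. Jensen's inequality therefore gives $\int f\,d\pi_{\mathbf u}\le\ell/2+\log Z$, simultaneously for all unit $\mathbf u$. Under $\pi_{\mathbf u}$, the variable $\|\mathbf b\|^2$ has mean 2 and second moment at most 10. Consequently,

$$a-\mathbf u^\top\mathbf X\mathbf u\le\{\mathrm{tr}(\mathbf X)/\ell-a\}+10tv+(\ell/2+Z)/t.$$

The right side does not depend on $\mathbf u$ and is $O_{\mathbb P}(\sqrt{\ell v})$. □

### B. Proof of Theorem 1

The vectors $\mathbf e_i=(\mathbf y_i-\boldsymbol\delta)/\sqrt N$ are iid and regular, with covariance $\boldsymbol\Omega$. Put

$$S_{\mathbf s}=\frac1{(N-1)\omega}\sum_{i\ne j}s_is_j\mathbf e_i^\top\mathbf W\mathbf e_j,\qquad Q(\mathbf x)=\frac{\mathbf x^\top\mathbf W\mathbf x-\mathrm{tr}(\mathbf W_\Omega)}\omega.$$

For $\boldsymbol\gamma\sim\mathcal N(\mathbf 0,\boldsymbol\Omega)$, the variable $Q(\boldsymbol\gamma)$ has the law of the mixture in (i) divided by $\omega$. It has mean zero and variance one. It suffices to argue along subsequences on which it has a limit law $F$ and $\|\mathbf W_\Omega\|/\omega$ converges.

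If the latter limit is zero, then $F=\Phi$ by Lyapunov's theorem. Otherwise $F$ is a convolution having a nonzero multiple of $\chi^2(1)-1$ as a factor. In either case $F$ is continuous.

Let $\mathbf s,\mathbf s'$ be independent uniform sign vectors, independent of the data. We claim that

$$S_{\mathbf 1}\rightsquigarrow F,\qquad(S_{\mathbf s},S_{\mathbf s'})\rightsquigarrow F\otimes F. \tag{B.1}$$

Given the signs, a fixed linear combination of these variables has the form $\omega^{-1}\sum_{i\ne j}c_{ij}\mathbf e_i^\top\mathbf W\mathbf e_j$, with $|c_{ij}|\le C/N$. Replace the $\mathbf e_i$ one at a time by independent $\boldsymbol\gamma_i\sim\mathcal N(\mathbf 0,\boldsymbol\Omega)$. At step $i$, the part involving $\mathbf e_i$ is $\mathbf e_i^\top\mathbf W\mathbf w/\omega$. Here $\mathbf w$ depends only on the other vectors, is regular, and has covariance $\preceq C\boldsymbol\Omega/N$.

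By Lemma A1(b), this part has third absolute moment at most $CN^{-3/2}$, both before and after replacement. Its first two conditional moments are unchanged. Taylor's formula shows that the $N$ replacements change the characteristic function by $O(N^{-1/2})$. We may therefore prove (B.1) for Gaussian vectors.

In that case, with $\boldsymbol\gamma_{\mathbf s}=N^{-1/2}\sum_is_i\boldsymbol\gamma_i$,

$$S_{\mathbf s}=\frac N{N-1}\Big\{Q(\boldsymbol\gamma_{\mathbf s})-\frac1N\sum_iQ(\boldsymbol\gamma_i)\Big\}=Q(\boldsymbol\gamma_{\mathbf s})+o_{\mathbb P}(1).$$

Given the signs, write $\boldsymbol\gamma_{\mathbf s'}=\varrho\boldsymbol\gamma_{\mathbf s}+\sqrt{1-\varrho^2}\,\tilde{\boldsymbol\gamma}$, where $\varrho=\mathbf s^\top\mathbf s'/N$ and $\tilde{\boldsymbol\gamma}$ is an independent copy of $\boldsymbol\gamma_{\mathbf s}$. Then $\mathrm E\{Q(\boldsymbol\gamma_{\mathbf s'})-Q(\tilde{\boldsymbol\gamma})\}^2=2\mathrm E\varrho^2=2/N$. This proves (B.1).

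Expanding $\mathbf y_i=\boldsymbol\delta+\sqrt N\mathbf e_i$ gives

$$\mathrm E(T-\omega S_{\mathbf 1}-\theta)^2=4\zeta^2,\qquad \mathrm E(T_{\mathbf s}-\omega S_{\mathbf s})^2=\frac{4\zeta^2}{N-1}+\frac{2\theta^2}{N(N-1)}. \tag{B.2}$$

Suppose that $\theta/\omega\to c<\infty$ and $\zeta=o(\omega)$. Following Hoeffding (1952), consider $\widehat F(x)=2^{-N}\#\{\mathbf s:T_{\mathbf s}/\omega<x\}$. By (B.1) and (B.2), $\mathrm E\widehat F(x)\to F(x)$ and $\mathrm E\widehat F(x)^2\to F(x)^2$. Since $F$ is continuous, $\widehat F\to F$ uniformly in probability.

Also $T/\omega-c\rightsquigarrow F$, and the proportion in (2.3) equals $1-F(T/\omega)+o_{\mathbb P}(1)$. This proves (i), and (ii) for finite $c$.

Under the conditions of (iii), (B.2) gives $T/\theta\to1$ and $T_{\mathbf s}/\theta\to0$ in probability. The expected proportion in (2.3) thus tends to zero. This proves (iii) and the remaining case of (ii). □

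### C. Proof of Theorem 2

Put

$$\mathbf Y=\mathbf V\mathbf U,\quad\mathbf V_0=\mathbf V\mathbf P,\quad\mathbf G_0=\frac{\mathbf V_0\mathbf V_0^\top}m,\quad\tau=\frac{\mathrm{tr}(\boldsymbol\Gamma)}m,\quad\rho=\psi+\frac\sigma{\sqrt m}.$$

By (C3), $\sqrt k\rho=o(\sigma)$. Since $\mathbf G=\mathbf G_0+\mathbf Y\mathbf Y^\top/m$,

$$\lambda_j(\mathbf G)\ge\lambda_j(\mathbf G_0)\ \ (j\le m),\qquad\lambda_j(\mathbf G)\le\lambda_{j-d}(\mathbf G_0)\ \ (d<j\le m). \tag{C.1}$$

By (C2), $\mathbf v_i=\mathbf R\boldsymbol\xi_i$ with iid standard $\boldsymbol\xi_i$ and $\mathbf R\mathbf R^\top=\boldsymbol\Omega$. The entries of $m\mathbf G_0$ are thus $g_{ij}=\boldsymbol\xi_i^\top\mathbf Q\boldsymbol\xi_j$, where $\mathbf Q=\mathbf R^\top\mathbf P\mathbf R$ has the same nonzero eigenvalues as $\boldsymbol\Gamma$.

*Step 1: the noise Gram matrix.* Let $\mathbf O$ be the off-diagonal part of $\mathbf G_0$. Lemma A1(c) gives

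$$\mathrm E\|\mathbf G_0-\tau\mathbf I-\mathbf O\|_F^2\le\kappa\sigma^2/m. \tag{C.2}$$

For $i\ne j$, we have $\mathrm Eg_{ij}^2=\|\boldsymbol\Gamma\|_F^2$ and $\mathrm Eg_{ij}^4\le\kappa^2\sigma^4$. Entries indexed by disjoint pairs are independent, so $\mathrm{var}(\|\mathbf O\|_F^2)\le C\sigma^4/m$.

In the expansion of $m^4\mathrm E\,\mathrm{tr}(\mathbf O^4)$, a cycle with four distinct indices contributes $\mathrm{tr}(\boldsymbol\Gamma^4)\le\psi^2\sigma^2$. There are at most $2m^3$ other cycles, each contributing at most $\kappa^2\sigma^4$ by Hölder's inequality. With Lemma 1, these bounds give

$$\|\mathbf O\|_F^2=\{1+o_{\mathbb P}(1)\}\sigma^2,\qquad\|\mathbf O\|_4^2=O_{\mathbb P}(\sigma\rho). \tag{C.3}$$

For nonzero $\mathbf b\in\mathbb R^m$, the vector $\boldsymbol\xi=\sum_ib_i\boldsymbol\xi_i/\|\mathbf b\|$ is standard, and $m\mathbf b^\top\mathbf G_0\mathbf b=\|\mathbf b\|^2\boldsymbol\xi^\top\mathbf Q\boldsymbol\xi$. By Lemmas A1(c) and A2, we can apply Lemma A3 to $m\mathbf G_0$ with $\ell=m$, $a=\mathrm{tr}(\boldsymbol\Gamma)$ and $v=C\sigma^2$. Together with (C.1), it yields

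$$\tau-O_{\mathbb P}\Big(\frac\sigma{\sqrt m}\Big)\le\lambda_m(\mathbf G_0)\le\hat\tau\le\lambda_{m-d}(\mathbf G_0)\le\tau+\frac{\|\mathbf G_0-\tau\mathbf I\|_F}{\sqrt{m-d}}.$$

By (C.2) and (C.3), the last fraction is $O_{\mathbb P}(\sigma/\sqrt m)$. Hence $\hat\tau-\tau=O_{\mathbb P}(\sigma/\sqrt m)$.

Set $\mathbf D=\mathbf G_0-\hat\tau\mathbf I$. Since $\|(\hat\tau-\tau)\mathbf I\|_4^2=O_{\mathbb P}(\sigma^2/\sqrt m)$, we conclude that

$$\lambda_m(\mathbf D)\ge-O_{\mathbb P}(\rho),\quad\lambda_{m-d}(\mathbf D)\ge0,\quad\|\mathbf D\|_F=O_{\mathbb P}(\sigma),\quad\|\mathbf D\|_4^2=O_{\mathbb P}(\sigma\rho). \tag{C.4}$$

*Step 2: the size of $r$.* Eventually $k\ge d$. The upper bound in (C.1) then gives $kr^2\le\|\mathbf D\|_F^2$. The lower bound in (C.1), together with $\lambda_{m-d}(\mathbf D)\ge0$ and the Cauchy–Schwarz inequality, gives

$$kr^2\ge\sum_{j=k+1}^{m-d}\lambda_j(\mathbf D)^2\ge\|\mathbf D\|_F^2-\sqrt{k+d}\,\|\mathbf D\|_4^2\ge\{1-o_{\mathbb P}(1)\}\sigma^2.$$

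The last step uses $\|\mathbf D\|_F\ge\|\mathbf O\|_F$ and $\sqrt k\rho=o(\sigma)$. Thus

$$r=O_{\mathbb P}(\sigma/\sqrt k),\qquad r^{-1}=O_{\mathbb P}(\sqrt k/\sigma),\qquad \rho/r=o_{\mathbb P}(1). \tag{C.5}$$

In particular, $\mathbf H=\mathbf D+r\mathbf I\succeq(r/2)\mathbf I\succ\mathbf 0$ with probability tending to one.

The rows $\mathbf f_i^\top$ of $\mathbf F=\mathbf Y\boldsymbol\Lambda^{-1/2}$ are iid and regular, with identity covariance. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$\mathrm Ee^{-(\mathbf b^\top\mathbf f_i)^2}\le\exp(-\|\mathbf b\|^2+\kappa\|\mathbf b\|^4).$$

Also $\mathrm{var}\{\mathrm{tr}(\mathbf F^\top\mathbf F)/d\}\le\kappa m$ by Lemma A1(b). Lemma A3 with $\ell=d$, $a=m$ and $v=\kappa m$ yields $\lambda_d(\mathbf F^\top\mathbf F)\ge m-O_{\mathbb P}(\sqrt{dm})$.

From now on we work on the event

$$r>0,\qquad\mathbf H\succeq(r/2)\mathbf I,\qquad\mathbf F^\top\mathbf F\succeq(m/2)\mathbf I, \tag{C.6}$$

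whose probability tends to one.

*Step 3: an exact decomposition.* Define

$$\mathbf K=\Big(\mathbf I_d+\frac{\mathbf Y^\top\mathbf H^{-1}\mathbf Y}m\Big)^{-1},\qquad\mathbf J=\frac{\mathbf Y^\top\mathbf H^{-1}\mathbf V_0}m.$$

The matrix inverted in (2.5) is $\mathbf M=\mathbf H+\mathbf Y\mathbf Y^\top/m$. Woodbury's identity gives

$$\mathbf M^{-1}=\mathbf H^{-1}-\frac{\mathbf H^{-1}\mathbf Y\mathbf K\mathbf Y^\top\mathbf H^{-1}}m,\quad\mathbf Y^\top\mathbf M^{-1}=\mathbf K\mathbf Y^\top\mathbf H^{-1},\quad\frac{\mathbf Y^\top\mathbf M^{-1}\mathbf Y}m=\mathbf I-\mathbf K.$$

Substituting $\mathbf V=\mathbf Y\mathbf U^\top+\mathbf V_0$ into (2.5), we obtain

$$\widehat{\mathbf W}=\mathbf P-\mathbf W_1+\mathbf W_2,\quad\mathbf W_1=\frac{\mathbf V_0^\top\mathbf H^{-1}\mathbf V_0}m,\quad\mathbf W_2=(\mathbf U^\top-\mathbf J)^\top\mathbf K(\mathbf U^\top-\mathbf J). \tag{C.7}$$

Both $\mathbf W_1$ and $\mathbf W_2$ are positive semidefinite. Moreover,

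$$\mathbf J^\top\mathbf K\mathbf J=\frac{\mathbf V_0^\top(\mathbf H^{-1}-\mathbf M^{-1})\mathbf V_0}m\preceq\mathbf W_1,\qquad\text{so}\qquad\mathbf W_2\preceq2\mathbf U\mathbf K\mathbf U^\top+2\mathbf W_1. \tag{C.8}$$

*Step 4: the two error terms.* We use that the Frobenius norm is monotone on positive semidefinite matrices. By (C.6),

$$\|(\mathbf W_1)_\Omega\|_F\le\frac2{rm}\|\boldsymbol\Omega^{1/2}\mathbf V_0^\top\mathbf V_0\boldsymbol\Omega^{1/2}\|_F=\frac2{rm}\|\mathbf V_0\boldsymbol\Gamma\mathbf V_0^\top\|_F.$$

Separating off-diagonal and diagonal entries gives

$$\mathrm E\|\mathbf V_0\boldsymbol\Gamma\mathbf V_0^\top\|_F^2\le m^2\mathrm{tr}(\boldsymbol\Gamma^4)+\kappa m\sigma^4\le Cm^2\sigma^2\rho^2.$$

By (C.5), therefore,

$$\|(\mathbf W_1)_\Omega\|_F=O_{\mathbb P}(\sqrt k\rho). \tag{C.9}$$

Next, $\mathbf F_0=\mathbf F(\mathbf F^\top\mathbf F)^{-1/2}$ has orthonormal columns. The Schur complement formula gives $(\mathbf F_0^\top\mathbf H^{-1}\mathbf F_0)^{-1}\preceq\mathbf F_0^\top\mathbf H\mathbf F_0$. Hence

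$$\boldsymbol\Lambda^{1/2}\mathbf K\boldsymbol\Lambda^{1/2}=\Big(\boldsymbol\Lambda^{-1}+\frac{\mathbf F^\top\mathbf H^{-1}\mathbf F}m\Big)^{-1}\preceq m(\mathbf F^\top\mathbf F)^{-1/2}\mathbf F_0^\top\mathbf H\mathbf F_0(\mathbf F^\top\mathbf F)^{-1/2}.$$

The factor strengths $\boldsymbol\Lambda$ have dropped out of the right side. Since $\mathbf F_0^\top\mathbf D\mathbf F_0$ is a $d\times d$ compression of $\mathbf D$, its Frobenius norm is at most $d^{1/4}\|\mathbf D\|_4$. This inequality is deterministic, so dependence between $\mathbf F_0$ and $\mathbf D$ is harmless. By (C.4)–(C.6),

$$\|(\mathbf U\mathbf K\mathbf U^\top)_\Omega\|_F\le2\sqrt d\,r+2d^{1/4}\|\mathbf D\|_4=O_{\mathbb P}\big(\sigma\sqrt{d/k}+\sqrt k\rho\big). \tag{C.10}$$

In the last step, $(\sqrt d\,\sigma\rho)^{1/2}$ is the geometric mean of $\sigma\sqrt{d/k}$ and $\sqrt k\rho$.

Equations (C.7)–(C.10) prove the stated bound for the matrix (2.5). As $\|\mathbf P_\Omega\|_F/\sigma\to1$, that matrix is nonzero with probability tending to one. The convention following (2.5) therefore has no asymptotic effect. □

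### D. Proof of Theorem 3

Theorem 1(i) holds for every sequence of nonzero symmetric matrices, and hence uniformly over such matrices. Conditioning on the independent training sample proves (i).

Under symmetry and $\mathcal H$, the conditional law of $(\mathbf y_1,\dots,\mathbf y_N)$ is invariant under sign changes. For any fixed data, at most a proportion $\alpha$ of the $2^N$ sign-changed data sets leads to rejection in (2.3). Averaging proves (ii).

Let $\omega$ now be computed from $\widehat{\mathbf W}$. Lemma 1 and Theorem 2 give

$$\omega=\{1+o_{\mathbb P}(1)\}\sqrt2\sigma,\qquad\|\widehat{\mathbf W}_\Omega\|=o_{\mathbb P}(\sigma). \tag{D.1}$$

Part (iii) follows from (i) and Lyapunov's theorem. □

### E. Proof of Theorem 4

Compute $\theta,\zeta,\omega$ from $\widehat{\mathbf W}$, and work on the event where (C.6) and (C.7) hold. Put $\mathbf W_0=\mathbf P$, $\mathbf W_3=\mathbf U\mathbf K\mathbf U^\top$ and $\theta_j=\boldsymbol\delta^\top\mathbf W_j\boldsymbol\delta\ge0$.

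Since $\mathrm E\|\mathbf V_0\boldsymbol\delta\|^2\le m\psi\theta_0$, (C.5) gives

$$\theta_1\le\frac{2\|\mathbf V_0\boldsymbol\delta\|^2}{mr}=o_{\mathbb P}(1)\,\theta_0.$$

By (C.8) and the triangle inequality, $|\sqrt{\theta_2}-\sqrt{\theta_3}|\le\sqrt{\theta_1}$. It follows that

$$\theta=\{1+o_{\mathbb P}(1)\}(\theta_0+\theta_2)=\{1+o_{\mathbb P}(1)\}(\theta_0+\theta_3). \tag{E.1}$$

For $j=0,1,2$, we have $\|(\mathbf W_j)_\Omega\|=o_{\mathbb P}(\sigma)$ by Lemma 1 and (C.8)–(C.10). Since these matrices are positive semidefinite,

$$\zeta\le\sum_{j=0}^2\|(\mathbf W_j)_\Omega\|^{1/2}\theta_j^{1/2}=o_{\mathbb P}(\sigma+\theta). \tag{E.2}$$

By (D.1), (E.1) and (E.2), there is a deterministic sequence $\varepsilon\to0$ such that, with probability tending to one,

$$\|\widehat{\mathbf W}_\Omega\|\le\varepsilon\omega,\qquad\theta\ge0,\qquad\zeta\le\varepsilon(\omega+\theta).$$

Theorem 1(ii) holds uniformly over weights satisfying these inequalities. Conditioning on the training sample gives

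$$\mathrm E\phi_\alpha(\widehat{\mathbf W})=\mathrm E\,\Phi(\theta/\omega-z_\alpha)+o(1). \tag{E.3}$$

It remains to bound $\theta$ from below. Put $t'=(t\sigma/\sqrt k)^{1/2}$, so that $t=o(t')$ and $t'/r=o_{\mathbb P}(1)$. Let $\mathbf a=\mathbf U^\top\boldsymbol\delta$ and $\mathbf b=(\mathbf I+\boldsymbol\Lambda/t')^{-1}\mathbf a$. Both vectors are nonrandom, and $\mathrm E\|\mathbf Y\mathbf b\|^2=m\mathbf b^\top\boldsymbol\Lambda\mathbf b$. By Markov's inequality, with probability tending to one,

$$\mathbf b^\top\mathbf K^{-1}\mathbf b\le\|\mathbf b\|^2+\frac{2\|\mathbf Y\mathbf b\|^2}{mr}\le\mathbf b^\top(\mathbf I+\boldsymbol\Lambda/t')\mathbf b=\mathbf a^\top\mathbf b.$$

On this event, $\theta_3=\mathbf a^\top\mathbf K\mathbf a\ge2\mathbf a^\top\mathbf b-\mathbf b^\top\mathbf K^{-1}\mathbf b\ge\mathbf a^\top\mathbf b$. Eventually $\mathbf I+\boldsymbol\Omega/t'\preceq(1+\psi/t')(\mathbf I+\mathbf B\mathbf B^\top/t)$, and so

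$$\theta_0+\theta_3\ge\boldsymbol\delta^\top(\mathbf I+\boldsymbol\Omega/t')^{-1}\boldsymbol\delta\ge\frac{\Delta_t}{1+\psi/t'}.$$

Thus $\theta\ge\{1-o_{\mathbb P}(1)\}\Delta_t$. Since $\Phi(ax-z_\alpha)\to\Phi(x-z_\alpha)$ uniformly in $x\ge0$ as $a\to1$, equations (2.1), (D.1) and (E.3) give (2.6).

If $\mathbf B^\top\boldsymbol\delta=\mathbf 0$, then $\Delta_t=\|\boldsymbol\delta\|^2$. The matching upper bound follows from $\widehat{\mathbf W}\preceq\mathbf I$. □

### F. Proof of Theorem 5

Fix $c'>c$ and put $\varepsilon^2=\sqrt2c'/\sigma_*$. Under the null hypothesis take $\boldsymbol\mu_1=\boldsymbol\mu_2=\mathbf 0$. Under the alternative, draw $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and take

$$\boldsymbol\mu_1=\varepsilon\boldsymbol\Psi_1\mathbf u/\nu_1,\qquad\boldsymbol\mu_2=-\varepsilon\boldsymbol\Psi_2\mathbf u/\nu_2,$$

so that $\boldsymbol\delta=\varepsilon\boldsymbol\Psi_*\mathbf u$. In experiment (ii), under both hypotheses, also draw the columns of $\mathbf B_g$ independently from $\mathcal N(\mathbf 0,L^2\boldsymbol\Psi_g)$, independently of everything else. The number $L$ is chosen below.

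The variable $\|\boldsymbol\Psi_*\mathbf u\|^2$ has mean $\sigma_*^2$ and variance $2\mathrm{tr}(\boldsymbol\Psi_*^4)=o(\sigma_*^4)$. The squared norm of the projection of $\boldsymbol\Psi_*\mathbf u$ onto the loading space has mean at most $d\|\boldsymbol\Psi_*\|^2=o(\sigma_*^2)$. Hence $\Delta_0\ge\sqrt2c\sigma_*$ with prior probability tending to one. It suffices to bound the prior average power.

Let $\mathbf X_g$ and $\mathbf Z_g$ have rows $\mathbf x_{gi}^\top$ and $\mathbf z_{gi}^\top$. We reveal $\mathbf Z_1,\mathbf Z_2$ to the test in both experiments, which can only enlarge the class of tests. Their law is the same under both hypotheses.

In (i), replace $\mathbf X_g$ by $\mathbf X_g-\mathbf Z_g\mathbf B_g^\top$ and put $\mathbf C_g=\mathbf I$. In (ii), integrate out the loadings and put $\mathbf C_g=\mathbf I+L^2\mathbf Z_g\mathbf Z_g^\top$. Given the factors and $\mathbf u$, the $\mathbf X_g$ are then independent Gaussian matrices with mean $\mathbf 1\boldsymbol\mu_g^\top$, row covariance $\mathbf C_g$ and column covariance $\boldsymbol\Psi_g$.

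Set $a_g=\mathbf 1^\top\mathbf C_g^{-1}\mathbf 1$. In (i), and in (ii) when $d_g=0$, we have $a_g=\nu_g$. Otherwise, as $L\to\infty$, $a_g$ decreases to the squared distance from $\mathbf 1$ to the column space of $\mathbf Z_g$. By rotational invariance, this limit has law $n_g\mathrm{Beta}(\nu_g/2,d_g/2)$, with mean $\nu_g$ and variance at most $2\nu_g$. We can therefore choose $L$ along the sequence so that $a_g/\nu_g\to1$ in probability.

Define

$$\mathbf w=\frac{\mathbf X_1^\top\mathbf C_1^{-1}\mathbf 1}{\nu_1}-\frac{\mathbf X_2^\top\mathbf C_2^{-1}\mathbf 1}{\nu_2},\qquad\boldsymbol\Theta=\sum_{g=1}^2\frac{a_g\boldsymbol\Psi_g}{\nu_g^2}.$$

For fixed $\mathbf u$, the likelihood ratio is $\exp(\varepsilon\mathbf u^\top\mathbf w-\varepsilon^2\mathbf u^\top\boldsymbol\Theta\mathbf u/2)$. Under the null, $\mathbf w\sim\mathcal N(\mathbf 0,\boldsymbol\Theta)$ given the factors. Let $\mathcal L$ be the likelihood ratio integrated over $\mathbf u$, and let $\beta_j=\lambda_j(\varepsilon^2\boldsymbol\Theta)$. Its conditional null law is given by

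$$\log\mathcal L\overset d=\frac12\sum_{j=1}^p\Big\{\frac{\beta_j}{1+\beta_j}\chi_j^2(1)-\log(1+\beta_j)\Big\}.$$

Since $a_g/\nu_g\to1$, we have $\max_j\beta_j\to0$ and $\sum_j\beta_j^2\to2c'^2$ in probability. Taylor expansion and Lyapunov's theorem give $\log\mathcal L\rightsquigarrow\mathcal N(-c'^2/2,c'^2)$.

Let $\mathrm E_0$ denote expectation under the null mixture, and put $b=\exp(c'z_\alpha-c'^2/2)$. The average power satisfies

$$\mathrm E_0(\phi\mathcal L)\le b\,\mathrm E_0\phi+1-\mathrm E_0\min(\mathcal L,b)\le\Phi(c'-z_\alpha)+o(1).$$

Letting $c'\downarrow c$ completes the proof. □

### G. Proof of Corollary 1

If $\bar d=o(n_0)$, use the tuning (2.2) and apply Theorems 3 and 4.

Otherwise, after relabeling the groups, there are a subsequence and $\gamma\in(0,1)$ along which $n_1=n_0$ and $\bar d\ge\gamma n_1$. Take the Gaussian submodel with $d_1=\lfloor\gamma n_1\rfloor$ and $d_2=0$. The spectral bounds and $n_1\le n_2$ imply that, for some fixed $\gamma'>0$, eventually

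$$\boldsymbol\Psi_*\succeq(1+\gamma')(\boldsymbol\Psi_1/n_1+\boldsymbol\Psi_2/n_2).$$

Hence $\sigma_*\ge(1+\gamma')\sigma_0$. Also $d\|\boldsymbol\Psi_*\|^2/\sigma_*^2=O(\bar d/p)\to0$. Theorem 5(ii), applied with $c/(1+\gamma')$, bounds the worst-case power by $\Phi\{c/(1+\gamma')-z_\alpha\}+o(1)$. The limit is strictly below $\Phi(c-z_\alpha)$. □

## References

[1] M. Aoshima, K. Yata, Two-sample tests for high-dimension, strongly spiked eigenvalue models. Statist. Sinica 28 (2018) 43–62.

[2] Z. D. Bai, H. Saranadasa, Effect of high dimension: by an example of a two sample problem. Statist. Sinica 6 (1996) 311–329.

[3] L. S. Chen, D. Paul, R. L. Prentice, P. Wang, A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. J. Amer. Statist. Assoc. 106 (2011) 1345–1360.

[4] S. X. Chen, Y. L. Qin, A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Statist. 38 (2010) 808–835.

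[5] W. Hoeffding, The large-sample power of tests based on permutations of observations. Ann. Math. Statist. 23 (1952) 169–192.

[6] M. Hyodo, T. Nishiyama, T. Pavlenko, A Behrens–Fisher problem for general factor models in high dimensions. J. Multivariate Anal. 195 (2023) 105162.

[7] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York, 2003.

[8] D. Kobak, J. Lomond, B. Sanchez, The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. J. Mach. Learn. Res. 21 (169) (2020) 1–16.

[9] Y. Ma, W. Lan, H. Wang, A high dimensional two-sample test under a low dimensional factor structure. J. Multivariate Anal. 140 (2015) 162–170.

[10] R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares. Probab. Theory Related Fields 166 (2016) 1175–1194.

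[11] P. Wang, When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183 (2026).

[12] R. Wang, X. Xu, On two-sample mean tests under spiked covariances. J. Multivariate Anal. 167 (2018) 225–249.

[13] R. Wang, X. Xu, A feasible high dimensional randomization test for the mean vector. J. Statist. Plann. Inference 199 (2019) 160–178.

[14] R. Wang, W. Xu, An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109 (2022) 1117–1132.
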